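# The Minimal Communication of Splitting Algorithms with Selection Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many numbers a linear, stationary splitting algorithm must send over each link of a network, per iteration, to find a zero of a sum of maximal monotone and cocoercive operators composed with selection operators. Link budgets allow convergence from every initial state exactly when the consensus projection lies in a set defined by rank conditions. They allow convergence from the zero state exactly when it lies in the closure of that set. From arbitrary states, one spanning tree per variable minimizes total traffic whenever the users of each variable are connected. From the zero state, mixing variables does better: for nested selections we attain the minimum-cut bound exactly, on every network. On a planar network of $n$ agents, one number per link then suffices, while every algorithm which keeps the variables apart, or tolerates arbitrary initial states, needs $\Omega(\log n)$ per link on average. This order of separation is the largest possible.

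## 1 Introduction

This paper characterizes the communication needed by decentralized splitting algorithms. Agents $\mathcal I=\{1,\dots,n\}$ are the nodes of a connected graph $G=(\mathcal I,E)$, and they must

$$\text{find } y\in\mathbb R^p\quad\text{such that}\quad 0\in\sum_{i=1}^n R_i^*(A_i+B_i)R_iy. \tag{1}$$

Agent $i$ holds a maximal monotone operator $A_i$ and a $\beta$-cocoercive operator $B_i$, either of which may be zero. The selection operator $R_i$ extracts the coordinates in a set $\mathcal K_i$, which may be empty.

Barkley and Bassett [1] solve such problems with their CABRA family, called CARA when there are no cocoercive terms. It gives each variable $y_k$ its own matrices, and hence its own communication graph. The sparsest choice is a tree joining the users of $y_k$, on which CARA sends two numbers per edge in each iteration. We ask what is lost by treating the variables separately: *which link budgets are enough for some convergent splitting algorithm?*

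Our answer uses a single iteration,

$$x^\nu=J_{\alpha\mathbf A}\big(2t^\nu-s^\nu-\alpha\mathbf Bt^\nu\big),\qquad s^{\nu+1}=s^\nu+\gamma(x^\nu-t^\nu). \tag{2}$$

If $t^\nu$ is the consensus projection of $s^\nu$, this is Davis–Yin splitting [2]. We let the network track that projection up to second differences of $s^\nu$, and show that such tracking is possible under every budget that admits any convergent algorithm (Theorem 1).

The resulting criterion depends on initialization. Some of its consequences are listed below.

| Setting | Arbitrary initial state | Zero initial state |
|---|---|---|
| Complete network, least total traffic | $2\sum_k(n_k-1)$ | $\sum_k n_k$ |
| Any network, all $R_i=\mathrm{Id}$ | budget contains $2p$ disjoint spanning trees | every cut has budget at least $2p$ |
| Diamond network, average traffic per link | $\Theta(\log n)$ | $1$ |

Here $n_k$ is the number of users of $y_k$. The last column follows from an exact minimum-cut theorem for nested selections (Theorem 3).

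### Notation

Let $p_i=|\mathcal K_i|$, $\mathcal I_k=\{i:k\in\mathcal K_i\}$, and $n_k=|\mathcal I_k|$. We assume $n_k\ge2$. The lifted space is $\mathbb R^N=\prod_i\mathbb R^{p_i}$, on which $\mathbf A$ and $\mathbf B$ act blockwise, and $J_A=(\mathrm{Id}+A)^{-1}$.

We write $\mathbf Ry=(R_iy)_i$. The *consensus projection* $\Pi$ is the orthogonal projection onto $\mathcal V=\operatorname{ran}\mathbf R$, which averages the copies of each variable. The matrix $P_i$ projects onto the block of agent $i$, $P_X=\sum_{i\in X}P_i$, and $[P,H]=PH-HP$.

A *budget* $c$ assigns a nonnegative integer $c_e$ to each link, and $c(\delta X)$ is the total budget of the links leaving $X\subseteq\mathcal I$. We let $\sigma(X)$ count the variables with users both inside and outside $X$. For sequences, $\nabla s^\nu=s^\nu-s^{\nu-1}$.

## 2 Background

The minimality theorems for frugal splitting in [3, 4, 5] count stored vectors rather than transmitted ones. Separate communication graphs for separate variables appear in [6], where Steiner trees connect the users of a variable, and more recently in [1, 7]. Total running time under bandwidth limits is studied in [8]. We know of no earlier characterization of the budgets under which (1) can be solved.

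Initialization is known to affect communication. Walkman [9] keeps a running average in one token, and relies on a prescribed start. The authors of [10] note that existing methods which are both self-healing and internally stable communicate twice as much. Tracking an average through higher-order differences goes back to [11].

Mixing messages is the subject of network coding, from which we borrow the generic transfer matrix of [12]. Coding can beat routing in undirected networks, both for multicast [13] and for unicast [14, 15], and Theorem 4 is the analog of the upper bound in [13]. The saving in Section 5.1 has a different source, since no linear code which delivers the variables in each iteration achieves it.

That source is the gap between rank and border rank. For one variable used by all agents, the tensor $([P_i,\Pi])_i$ is Strassen's tensor [16], of rank $2(n-1)$ and border rank $n$. We use the substitution method [17] for lower bounds. Degenerations attain a minimum-cut bound for entanglement in [18], and graph-structured matrix representations related to (4) below are studied in [19]. Closing feedback loops along a chain of nonzero principal minors is an idea from [20].

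## 3 Splitting with a Tracked Projection

We first specify the class of algorithms. In a *method*, each agent stores a finite state vector, and each iteration executes the same finite list of instructions. In one instruction, an agent does one of the following:

- forms a linear combination of numbers it holds;
- applies $B_i$, or $J_{D^{-1}A_i}$ for a fixed $D\succ0$, to a vector it holds;
- sends one number it holds to a neighbor.

Each agent then keeps designated results as its new state, and reports designated results as its estimate $x_i^\nu$. The instructions may depend on $G$, the selections and $\beta$, but not on the operators. There is no limit on memory or on the number of operator calls. The *traffic* of a link is the count of numbers crossing it in one iteration, in both directions together.

A run *succeeds* if the states converge and $x^\nu\to\mathbf Ry^*$ for a solution $y^*$. A method is **free-start** if it succeeds on every solvable instance of (1) from every initial state. It is **zero-start** if it does so from the zero state. When $\mathbf B=0$, the reduced form of CARA in [1] is free-start, and its expanded form is zero-start.

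### Trackers

A *tracker* is a recursion built from linear combinations and transmissions, in which agent $i$ supplies $s_i^\nu$ and obtains $t_i^\nu$. We require that, for fixed matrices $\Theta_l$,

$$t^\nu=\Pi s^\nu+\sum_{l=0}^{d}\Theta_l\nabla^2s^{\nu-l}, \tag{3}$$

and that every number in the recursion be a fixed finite linear combination of $s^\nu,s^{\nu-1},\dots$. A zero-start tracker has these properties for all $\nu\ge0$ when all earlier values are zero. A free-start tracker has them for all large $\nu$, from any initial state. Let $\Lambda=\sum_l\|\Theta_l\|$.

> **Algorithm 1**
>
> **Require:** a tracker; $0<\alpha\le\beta$; $0<\gamma\le 1/(4\max\{1,\Lambda\})$.
>
> For $\nu=0,1,\dots$:
> 1. Advance the tracker to obtain $t^\nu$.
> 2. In parallel, set $x_i^\nu=J_{\alpha A_i}(2t_i^\nu-s_i^\nu-\alpha B_it_i^\nu)$.
> 3. In parallel, set $s_i^{\nu+1}=s_i^\nu+\gamma(x_i^\nu-t_i^\nu)$.

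> **Example: one number per link on a ring**
>
> Suppose all agents on a ring share one variable. Agent 1 forms $t_0^\nu=2t_n^{\nu-1}-t_n^{\nu-2}$. Each agent $i=1,\dots,n$ in turn passes
> $$t_i^\nu=t_{i-1}^\nu+\tfrac1n\nabla^2s_i^\nu$$
> to its successor. Then $\nabla^2t_n^\nu=\nabla^2\bar s^\nu$, where $\bar s$ is the mean of $s$. From the zero state this gives $t_n^\nu=\bar s^\nu$, so
> $$t_i^\nu=\bar s^\nu-\tfrac1n\textstyle\sum_{i'>i}\nabla^2s_{i'}^\nu .$$
> Thus (3) holds with $\Lambda\le1$, and $\gamma=1/4$ is valid for every $n$.

### Admissible budgets

Replace each link $e$ by $c_e$ parallel *wires*. Orient the wires arbitrarily, and let $(\partial_{ij})$ be the signed incidence matrix of agents $i$ and wires $j$. Define $\mathcal F_c$ as the set of $H\in\mathbb R^{N\times N}$ for which there are vectors $a_j,b_j\in\mathbb R^N$ with

$$[P_i,H]=\sum_j\partial_{ij}\,a_jb_j^\top\qquad\text{for all }i\in\mathcal I. \tag{4}$$

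In other words, the commutators are the divergence of a matrix-valued flow whose rank on link $e$ is at most $c_e$.

**Theorem 1.** *Let $c$ be a budget.*

1. *A free-start method with traffic at most $c$ exists if and only if $\Pi\in\mathcal F_c$.*
2. *A zero-start method with traffic at most $c$ exists if and only if $\Pi\in\overline{\mathcal F_c}$.*

*In both cases the method can be taken to be Algorithm 1.*

*Proof.* Lemma 1 in the appendix proves necessity, using only quadratic minimization problems. Lemma 2 converts each condition into a tracker of the corresponding type with traffic at most $c$. Lemma 3 shows that Algorithm 1 succeeds with any such tracker. ∎

In particular, repeated operator calls, sequential evaluation and matrix step sizes never reduce the necessary traffic.

## 4 Optimal Traffic

### 4.1 Arbitrary initial states

For a partition $\mathcal P$ of the agents, let

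$$\rho(\mathcal P)=\sum_k\big(|\{X\in\mathcal P:X\cap\mathcal I_k\neq\emptyset\}|-1\big).$$

**Theorem 2.** *Every free-start method sends at least $2\rho(\mathcal P)$ numbers per iteration between different parts of $\mathcal P$. Moreover:*

1. *If each $\mathcal I_k$ induces a connected subgraph, the least total traffic of a free-start method is $2\sum_k(n_k-1)$.*
2. *If every $R_i=\mathrm{Id}$, any budget satisfying these inequalities for all $\mathcal P$ admits a free-start method.*

*Proof.* Take (4) with $H=\Pi$ and sum it over a part $X$. This writes $[P_X,\Pi]$ as a signed sum of the terms $a_jb_j^\top$ on wires between different parts, which we call crossing wires.

Let $\mathcal W=\mathcal V^\perp\cap\sum_{X\in\mathcal P}P_X\mathcal V$. It has dimension $\rho=\rho(\mathcal P)$, and an element of $\mathcal W$ orthogonal to every $P_X\mathcal V$ is zero. For $w\in\mathcal W$ we have $[P_X,\Pi]w=-\Pi P_Xw$. Hence $b_j^\top w=0$ on all crossing wires forces $w=0$. Choose a set $\mathcal J$ of $\rho$ crossing wires whose forms $b_j^\top$ are a basis of the dual of $\mathcal W$.

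For each $v\in\mathcal V$ there is $w\in\mathcal W$ with $b_j^\top(v+w)=0$ for all $j\in\mathcal J$. Suppose $w'\in\mathcal W$ is orthogonal to $a_j$ for every crossing wire outside $\mathcal J$. Then

$$0=w'^\top[P_X,\Pi](v+w)=w'^\top P_Xv$$

for all $X$ and $v$, so $w'=0$. There are therefore at least $\rho$ crossing wires outside $\mathcal J$, which proves the bound. The partition into singletons gives the lower bound in the first claim.

For attainment, restrict to the copies of $y_k$. There

$$[P_i,\Pi]=(u_i\mathbf 1^\top-\mathbf 1u_i^\top)/n_k,$$

where $u_i=e_i-\mathbf 1/n_k$ for $i\in\mathcal I_k$ and $u_i=0$ otherwise. Since $\sum_iu_i=0$, any tree containing $\mathcal I_k$ carries a vector flow with divergence $(u_i)$. Each of the two terms thus needs one wire per edge of such a tree, and the first claim follows.

For the second claim we use the theorem of Tutte and Nash-Williams [21]: a multigraph has $q$ edge-disjoint spanning trees if every partition $\mathcal P$ is crossed by at least $q(|\mathcal P|-1)$ edges. Apply it to the wires with $q=2p$. ∎

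When $\mathbf B=0$, CARA on spanning trees attains the minimum in the first claim. On each tree edge, the earlier agent $i$ stores the edge variable $z$, sends $2x_{ik}+z$, and receives its neighbor's copy of $y_k$.

### 4.2 The zero initial state

We call the selections *nested* if the sets $\mathcal K_i$ are totally ordered by inclusion. This covers consensus problems with relays, and multi-stage problems in which each term depends on the decisions made up to its stage.

**Theorem 3.** *If a zero-start method with traffic at most $c$ exists, then*

$$c(\delta X)\ge2\sigma(X)\qquad\text{for all }X\subseteq\mathcal I. \tag{5}$$

*For nested selections, (5) is also sufficient, on every network. For arbitrary selections on a complete network, the least total traffic of a zero-start method is $\sum_kn_k$.*

*Proof.* Summing (4) over $X$ gives $\operatorname{rank}[P_X,H]\le c(\delta X)$, and this passes to the closure. Each variable counted by $\sigma(X)$ contributes a diagonal block of rank two to $[P_X,\Pi]$, which gives (5). Sufficiency for nested selections follows from Lemma 4 and Theorem 1.

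Summing (5) over singletons gives $\sum_ec_e\ge N=\sum_kn_k$. On a complete network, equality is attained by using the ring tracker on each $\mathcal I_k$. ∎

### 4.3 Comparison with routing

Give the links prices $\ell_e>0$, and let $\mathrm{St}_k$ be the price of a cheapest tree containing $\mathcal I_k$. Routing each variable on its tree, as above, costs $2\sum_k\mathrm{St}_k$ per iteration.

**Theorem 4.** *There is an absolute constant $C$ such that the traffic $c$ of every zero-start method satisfies*

$$2\sum_k\mathrm{St}_k\le C\log n\sum_e\ell_ec_e .$$

*Proof.* By [22], any $n$-point metric $d$ embeds in a random weighted tree $T$ with $d_T\ge d$ and $\mathbb E\,d_T\le O(\log n)\,d$. Apply this to the shortest-path metric of the prices. Each edge of $T$ defines a cut of the agents. Weighting (5) by the lengths of these edges gives

$$\sum_{e=\{i,i'\}}c_e\,d_T(i,i')\ge2\sum_k\operatorname{length}(T_k),$$

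where $T_k$ is the subtree spanned by $\mathcal I_k$. Walking around $T_k$, and replacing each step between users by a shortest path of $G$, shows that $2\operatorname{length}(T_k)\ge\mathrm{St}_k$. Take expectations. ∎

## 5 Examples

### 5.1 A logarithmic separation

We use the planar diamond graphs, familiar from Steiner tree lower bounds [23]. The graph $G_0$ is one link. The graph $G_l$ replaces each link of $G_{l-1}$ by two parallel paths of length two, and the new agents have *level* $l$.

Fix $L\ge1$. The network $G_L$ has $4^L$ links and $n\le4^L$ agents, so $L\ge\frac12\log_2n$. Let agent $i$ use the first $\deg(i)/2$ variables. Thus $p_i=2^{L-l}$ at level $l\ge1$, and $p_i=p=2^{L-1}$ at level 0.

A method *keeps the variables apart* if its metrics $D$ are diagonal and each of its numbers is labeled by a variable. Linear combinations and transmissions must preserve labels, and the $y_k$ coordinate of every operator argument, operator output and estimate must have label $k$. All algorithms in [1] are of this kind.

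**Theorem 5.** *On $G_L$ with these selections:*

1. *Some zero-start method sends at most one number per link.*
2. *Every free-start method sends at least $L/4$ numbers per link on average.*
3. *Every zero-start method which keeps the variables apart sends at least $L/3$ numbers per link on average.*

*Proof.* An *$l$-cell* is the subgraph of $G_L$ descending from a link of $G_l$. It meets the rest of the network only at its two ends. These are at distance $2^{L-l}$ and are joined inside the cell by $2^{L-l}$ link-disjoint paths.

We claim that a cut separating two agents of level at most $l$, with $l\ge1$, has at least $2^{L-l+1}$ links. For $l=1$ it separates the ends of at least two of the four 1-cells. For $l>1$, either it separates two agents of lower level and induction applies, or it separates a level-$l$ agent from the far ends of both its $l$-cells. The claim gives (5) with $c\equiv1$, so Theorem 3 proves the first statement.

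The second statement is Lemma 5.

For the third, consider the test problems of Lemma 1. The solution coordinate $y_k^*$ depends on the data of every user of $y_k$, so the links carrying label $k$ must connect $\mathcal I_k$. For each $l=1,\dots,L$, at least $2^{L-l-1}$ variables are used by exactly the $2+\frac23(4^l-1)$ agents of $G_l$. Connecting these agents requires crossing more than $\frac23 4^l$ of the $l$-cells from end to end. The total traffic is therefore at least

$$\sum_{l=1}^L2^{L-l-1}\cdot\tfrac23 4^l\cdot2^{L-l}=\tfrac L3\,4^L .\qquad∎$$

By Theorem 4, this order is optimal. The saving requires both mixing and a prescribed start.

Ordinary linear network coding does not provide it. A real linear code which delivers $R_iy$ from one agent to every agent $i$, together with its transpose, evaluates $\Pi$ exactly. It therefore yields a free-start method at twice its own traffic.

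### 5.2 Nestedness cannot be dropped

Take the example of Okamura and Seymour [24]. The network is complete bipartite with sides $\{1,2\}$ and $\{3,4,5\}$. There is one variable for each of the pairs $\{1,2\}$, $\{3,4\}$, $\{3,5\}$, $\{4,5\}$. Checking the sets of size one and two shows that $c\equiv2$ satisfies (5).

Let $Y_1=0$ and $Y_2=\mathrm{Id}_2$, and let $Y_3,Y_4,Y_5$ be orthogonal projections onto distinct lines in $\mathbb R^2$. Then $Y_i-Y_{i'}$ has rank one on each link, and rank two on each of the four pairs. By (4), the matrix $\sum_i[P_i,H]\otimes Y_i$ has rank at most $12$ on $\overline{\mathcal F_c}$. At $H=\Pi$ it is a direct sum of four blocks of rank four. Hence no zero-start method has this budget.

## 6 Conclusion

The budgets under which (1) can be solved are given by $\Pi\in\mathcal F_c$ for arbitrary initial states, and by $\Pi\in\overline{\mathcal F_c}$ for the zero state. Per-variable trees minimize total traffic in the first regime when no relays are needed. In the second, they can lose a factor of order $\log n$, and no more.

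Like minimal lifting, traffic counts real numbers per iteration in exact arithmetic. We do not bound the memory or the constant $\Lambda$ of the general tracker, and a zero-start tracker need not forget rounding errors. The trade-off between traffic, precision and iteration count remains open.

## Appendix

### Necessity of the rank conditions

**Lemma 1.** *If a free-start method has traffic at most $c$, then $\Pi\in\mathcal F_c$. If a zero-start method does, then $\Pi\in\overline{\mathcal F_c}$.*

*Proof.* For $s\in\mathbb R^N$, consider the test problem in which one of $A_i,B_i$ is $x\mapsto(x-s_i)/\beta$ and the other is zero. Its unique solution satisfies $\mathbf Ry^*=\Pi s$, and every operator call is linear in its argument and $s_i$.

List the numbers produced in iteration $\nu$ in a vector $\xi^\nu$, beginning with copies of the stored states. A transmission produces a new entry, owned by the receiver. Then

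$$\xi^\nu=F_0\xi^\nu+F_1\xi^{\nu-1}+\Gamma s,\qquad x^\nu=C\xi^\nu,$$

with $F_0$ strictly lower triangular.

Let $O_i$ project onto the entries owned by agent $i$. Locality gives $P_iC=CO_i$, $\Gamma P_i=O_i\Gamma$ and $[O_i,F_1]=0$. Only transmissions give entries of $F_0$ joining different owners. Hence $[O_i,F_0]=\sum_j\partial_{ij}E_j$, with one matrix $E_j$ of rank at most one per wire.

Put $Q_\tau=\mathrm{Id}-F_0-\tau F_1$. If $Q_\tau Z=\Gamma$ and $YQ_\tau=C$, then $H=CZ=Y\Gamma$ satisfies

$$[P_i,H]=CO_iZ-YO_i\Gamma=Y(Q_\tau O_i-O_iQ_\tau)Z=\sum_j\partial_{ij}\,YE_jZ,$$

so $H\in\mathcal F_c$.

From the zero state we have $\xi^\nu=Z^\nu s$, where $Z^\nu$ converges and $CZ^\nu\to\Pi$. For $0<\tau<1$, the Abel mean $Z_\tau=(1-\tau)\sum_\nu\tau^\nu Z^\nu$ solves $Q_\tau Z_\tau=\Gamma$. Since $\det Q_0=1$, the matrix $Q_\tau$ is invertible for all but finitely many $\tau$. For these $\tau$ we get $CZ_\tau\in\mathcal F_c$, and $CZ_\tau\to\Pi$ as $\tau\uparrow1$.

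For a free-start method, take $\tau=1$ and $Z=\lim Z^\nu$. Any $\xi\in\ker Q_1$ defines a constant run on the test problem with $s=0$, so success forces $C\xi=0$. Thus $YQ_1=C$ is solvable, and $\Pi=CZ\in\mathcal F_c$. ∎

### Construction of the tracker

**Lemma 2.** *If $\Pi\in\overline{\mathcal F_c}$, there is a zero-start tracker with traffic at most $c$. If $\Pi\in\mathcal F_c$, there is a free-start one.*

*Proof.* *Step 1: a formal solution of (4).* We use the curve selection lemma in the following form [25, Chapters 2–3]. If a point lies in the closure of a projection of a real algebraic set, then the defining equations have a solution in real Puiseux series in $\epsilon$ whose projected coordinates tend to that point as $\epsilon\to0$.

Replacing $\epsilon$ by a suitable power, we obtain a solution of (4) over the field of real Laurent series with $H=\Pi+O(\epsilon^2)$. If $\Pi\in\mathcal F_c$, we take a constant solution with $H=\Pi$, and omit all rescalings below.

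We may assume that the tuples $(\partial_{ij}a_j)_{i\in\mathcal I}$ are linearly independent over this field. Indeed, a dependence lets us discard one wire by changing the other $b_j$. Rescaling each pair $a_j,b_j$, we may also assume that no $b_j$ has a pole.

*Step 2: a square local system.* Introduce an unknown $m_j$ for each remaining wire and an unknown vector $t$. Give agent $i$ the equations

$$P_it-\sum_j\partial_{ij}a_jm_j=HP_is. \tag{6}$$

They involve only $s_i$, $t_i$ and the wires at $i$. By (4), they are solved by $t=Hs$ and $m_j=b_j^\top s$. This solution is unique: summing over $i$ determines $t$, and independence then determines $m$.

Select from (6) a nonsingular square system $\mathsf A\xi=\mathsf Bs$ for $\xi=(m,t)$, of size $q$. A nonsingular matrix has a nonzero entry with a nonzero cofactor. Moving that entry to the last diagonal position and repeating, we order the equations and unknowns so that all diagonal entries and all leading principal minors are nonzero.

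Assign the unknown $\xi_j$ to the agent holding equation $j$. Since $\mathsf A_{jj}\ne0$, each coordinate of $t_i$ goes to agent $i$, and each wire unknown goes to an end of its wire.

Multiply the equations by a power of $\epsilon$ to remove all poles. Let $\kappa_j\ge0$ be the order of vanishing of the $j$th leading principal minor, with $\kappa_0=0$, and put $\omega=2+\max_j\kappa_j$. Let $\mathsf A'$ and $\mathsf B'$ be the polynomial truncations of $\mathsf A$ and $\mathsf B$ modulo $\epsilon^\omega$.

*Step 3: closing the loops.* Put $\tau=1-\epsilon$. For polynomials $g_j,h_j$ to be chosen, define

$$\mathsf M=\epsilon^\omega\operatorname{diag}(g)+\tau\operatorname{diag}(h)\mathsf A',\qquad \mathsf N=\tau\operatorname{diag}(h)\mathsf B'.$$

We choose them inductively so that $h_j\ne0$ at $\epsilon=0$ and the $j$th leading principal minor of $\mathsf M$ equals $\epsilon^{\kappa_j}$.

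By linearity in its last row, that minor is

$$\epsilon^{\omega+\kappa_{j-1}}g_j+\tau h_j\Delta_j ,$$

where the polynomial $\Delta_j$ depends only on earlier choices. Modulo $\epsilon^\omega$, it equals $\prod_{l<j}(\tau h_l)$ times the $j$th leading principal minor of $\mathsf A$. Thus $\Delta_j=\epsilon^{\kappa_j}\psi_j$, where $\psi_j\ne0$ at $\epsilon=0$. Bézout's identity supplies $g_j,h_j$ with

$$\epsilon^{\omega+\kappa_{j-1}-\kappa_j}g_j+\tau\psi_jh_j=1 .$$

Evaluating at $\epsilon=0$ shows that $h_j\ne0$ there, which completes the induction. Evaluating at $\tau=0$ shows that $g_j=1$ there.

The matrix $Z=\mathsf A^{-1}\mathsf B$ consists of the rows $b_j^\top$ and the rows of $H$, so it has no pole. Therefore $\mathsf MZ\equiv\mathsf N\pmod{\epsilon^\omega}$. Since $\det\mathsf M=\epsilon^{\kappa_q}$,

$$\mathsf T:=\mathsf M^{-1}\mathsf N=\epsilon^{-\kappa_q}\operatorname{adj}(\mathsf M)\mathsf N=Z+O(\epsilon^2).$$

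So $\mathsf T$ is a Laurent polynomial without a pole, and hence a polynomial. Its rows belonging to $t$ equal $\Pi+\epsilon^2\sum_l\Theta_l\tau^l$ for finitely many real matrices $\Theta_l$.

*Step 4: the recursion.* Interpret $\tau$ as the delay $(\tau\xi)^\nu=\xi^{\nu-1}$, so that $\epsilon=\nabla$. At $\tau=0$ we have $\mathsf M=\mathrm{Id}$ and $\mathsf N=0$. Row $j$ of $\mathsf M\xi=\mathsf Ns$ therefore gives $\xi_j^\nu$ explicitly, in terms of past values available to its agent. That agent computes it and, if it is a wire unknown, sends it along the wire. The traffic is at most $c$.

On sequences vanishing for $\nu<0$, the unique solution is $\xi=\mathsf Ts$. This gives a zero-start tracker.

In the constant case $\kappa_q=0$, so $\mathsf M^{-1}$ is a polynomial. From any initial state, the stored histories are overwritten after finitely many iterations, and $\mathsf M\xi=\mathsf Ns$ holds from then on. Applying $\mathsf M^{-1}$ gives $\xi=\mathsf Ts$ for all large $\nu$. ∎

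### Proof of convergence

**Lemma 3.** *Algorithm 1 is zero-start with a zero-start tracker, and free-start with a free-start tracker.*

*Proof.* Call $s^*$ an equilibrium if $t^*=\Pi s^*$ satisfies $t^*-s^*\in\alpha(\mathbf A+\mathbf B)t^*$. In that case $t^*=\mathbf Ry^*$ for a solution $y^*$. Conversely, a solution $y^*$ gives the equilibrium $\mathbf Ry^*-\alpha w^*$, where $w^*\in(\mathbf A+\mathbf B)\mathbf Ry^*$ and $\mathbf R^*w^*=0$.

Fix an equilibrium and put

$$z^\nu=s^\nu-s^*,\qquad r^\nu=x^\nu-t^\nu,\qquad \eta^\nu=t^\nu-\Pi s^\nu,\qquad U=2\Pi-\mathrm{Id}.$$

Dropping the index, let $\tilde t=t-t^*=\Pi z+\eta$ and $u=\alpha(\mathbf Bt-\mathbf Bt^*)$. By (2), $t-s-r\in\alpha\mathbf Ax+\alpha\mathbf Bt$. Monotonicity, cocoercivity and $\alpha\le\beta$ give

$$\langle\tilde t+r,\ \tilde t-z-r\rangle\ \ge\ \langle\tilde t+r,u\rangle\ \ge\ \|u\|^2+\langle r,u\rangle\ \ge\ -\tfrac14\|r\|^2 .$$

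The left side equals $\langle Uz,\eta\rangle+\|\eta\|^2-\langle z,r\rangle-\|r\|^2$. Since $U$ is orthogonal,

$$\langle Uz,\ Ur-\eta\rangle\le\|\eta\|^2-\tfrac34\|r\|^2. \tag{7}$$

Let $\theta^\nu=\sum_l\Theta_lr^{\nu-1-l}$, with $r^\nu=0$ for $\nu<0$. By (2) and (3), $\eta^\nu=\gamma(\theta^\nu-\theta^{\nu-1})$ for all $\nu\ge\nu_0$, where $\nu_0=0$ in the zero-start case.

Define $v^\nu=Uz^\nu-\gamma^2\theta^{\nu-1}$. Then $v^{\nu+1}-v^\nu=\gamma(Ur^\nu-\eta^\nu)$, and (7) yields

$$\|v^{\nu+1}\|^2-\|v^\nu\|^2\le-\tfrac32\gamma\|r^\nu\|^2+2\gamma\|\eta^\nu\|^2+2\gamma^3\|\theta^{\nu-1}\|\,\|Ur^\nu-\eta^\nu\|+\gamma^2\|Ur^\nu-\eta^\nu\|^2. \tag{8}$$

Let $\varrho^2=\sum_{\nu=0}^T\|r^\nu\|^2$. We use Young's convolution inequality and $\gamma\Lambda\le1/4$ to bound $\ell^2$ norms over $\nu_0\le\nu\le T$. The sequences $\gamma\theta^{\nu-1}$, $\eta^\nu$ and $Ur^\nu-\eta^\nu$ have norms at most $\varrho/4$, $\varrho/2$ and $3\varrho/2$, respectively. Summing (8) gives

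$$\|v^{T+1}\|^2\le C_0+\gamma\big(-\tfrac32+\tfrac12+3\gamma\big)\varrho^2\le C_0-\tfrac\gamma4\varrho^2,$$

where $C_0=\|v^{\nu_0}\|^2+\frac32\gamma\sum_{\nu<\nu_0}\|r^\nu\|^2$.

Hence $r$, $\theta$ and $\eta$ are square summable, and the right side of (8) is summable. It follows that $\|v^\nu\|$ converges, and therefore so does $\|s^\nu-s^*\|$.

The sequence $s^\nu$ thus has a cluster point. Since $r^\nu,\eta^\nu\to0$ and the maps in (2) are continuous, this point is an equilibrium. Taking it as $s^*$ shows that $s^\nu\to s^*$ and $x^\nu\to\Pi s^*$. The tracker's states converge because they are eventually fixed finite combinations of recent values of $s$. ∎

### Nested selections

**Lemma 4.** *If the selections are nested and (5) holds, then $\Pi\in\overline{\mathcal F_c}$.*

*Proof.* Block diagonal matrices commute with every $P_i$. So $\mathcal F_c$ is preserved by adding such matrices and by multiplying by them on either side. It is also preserved by inversion, since $[P_i,H^{-1}]=-H^{-1}[P_i,H]H^{-1}$. By continuity, $\overline{\mathcal F_c}$ is preserved by the same operations, with inversion applied to its invertible elements.

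Relabel so that $\mathcal K_i=\{1,\dots,p_i\}$ and $p_1=p$. By (5), every cut separating agents $1$ and $i$ contains at least $2p_i$ wires. We use the orientation theorem of Nash-Williams [26]: every multigraph has an orientation in which each ordered pair of vertices with edge connectivity $\lambda$ is joined by $\lfloor\lambda/2\rfloor$ arc-disjoint directed paths. Orient the wires in this way. For each $i\ge2$ there are then $p_i$ wire-disjoint paths from $1$ to $i$, and $p_i$ wire-disjoint paths from $i$ to $1$.

Consider matrices $F,\Gamma,C$ with the following supports and otherwise free entries:

- $F_{jl}$ may be nonzero only if wire $l$ enters the tail of wire $j$;
- row $j$ of $\Gamma$ is supported on the block of the tail of wire $j$;
- column $j$ of $C$ is supported on the block of the head of wire $j$.

Put $Y=C(\mathrm{Id}-F)^{-1}$, $Z=(\mathrm{Id}-F)^{-1}\Gamma$ and $T=CZ$. Let $O_i^{\rm in}$ and $O_i^{\rm out}$ project onto the wires entering and leaving $i$. Then $P_iC=CO_i^{\rm in}$, $\Gamma P_i=O_i^{\rm out}\Gamma$ and $FO_i^{\rm in}=O_i^{\rm out}F$. Therefore

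$$[P_i,T]=Y(O_i^{\rm in}-O_i^{\rm out})Z,$$

and $T\in\mathcal F_c$.

The leading $p_i\times p_i$ minor of the block $T_{i1}$ is a rational function of the free entries. It is not identically zero, because routing coordinate $k$ along the $k$th path makes it equal to one. The same holds for $T_{1i}$. A generic choice makes all these minors nonzero at once.

After block diagonal multiplications and one block diagonal subtraction, we may therefore assume

$$T_{11}=0,\qquad T_{i1}=\begin{pmatrix}\mathrm{Id}_{p_i}&*\end{pmatrix},\qquad T_{1i}=\begin{pmatrix}\mathrm{Id}_{p_i}\\ *\end{pmatrix}\qquad(i\ge2).$$

Let $D_\epsilon$ be diagonal, with entry $\epsilon^{-(p+1-k)}$ at agent 1's copy of $y_k$ and $\epsilon^{p+1-k}$ at every other copy. In $D_\epsilon TD_\epsilon$, the identity blocks are unchanged. A starred entry joins a variable $k\le p_i$ of agent $i$ to a variable $k'>p_i$ of agent 1, so it is multiplied by $\epsilon^{k'-k}\to0$. Entries not involving agent 1 also tend to zero.

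The limit is the adjacency matrix of the stars which join agent 1's copy of each variable to its other copies. Subtracting it from the diagonal degree matrix shows that the Laplacian $W$ of these stars lies in $\overline{\mathcal F_c}$. Since $W\succeq0$ and $\ker W=\mathcal V$,

$$\Pi=\lim_{\lambda\to\infty}(\mathrm{Id}+\lambda W)^{-1}\in\overline{\mathcal F_c}.\qquad∎$$

### The diamond lower bound

**Lemma 5.** *In the setting of Theorem 5, $\Pi\in\mathcal F_c$ implies $\sum_ec_e\ge L\,4^{L-1}$.*

*Proof.* Take (4) with $H=\Pi$. Let $S_e\subseteq\mathbb R^p$ be the span of the vectors $\mathbf R^*b_j$ over the wires of link $e$, so that $\dim S_e\le c_e$. Call an $\mathbb R^p$-valued flow *admissible* if its value on each link $e$ lies in $S_e$.

Let agent 1 have level 0, and let $v\ne1$ be an agent with $k\le p_v$. Let $w\in\mathcal V^\perp$ have entry $1$ at $v$'s copy of $y_k$, entry $-1$ at agent 1's copy, and zeros elsewhere. Multiplying (4) by $w^\top$ on the left and $\mathbf R$ on the right, and transposing, gives

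$$\sum_j\partial_{ij}(w^\top a_j)\,\mathbf R^*b_j=\mathbf R^*P_iw .$$

Thus some admissible flow has divergence $e_k$ at $v$, $-e_k$ at agent 1, and zero elsewhere.

For a cell $D$, let $\Sigma_D$ be the space of vectors which admissible flows inside $D$ can carry from one end to the other, with zero divergence in the interior. For $1\le l\le L$, let $\mathcal E_l=\operatorname{span}\{e_k:k\le2^{L-l}\}$, and let $\mathcal E_{L+1}=0$.

An $(l-1)$-cell $D$ consists of two $l$-cells $D_1,D_2$ in series, in parallel with two more, $D_3,D_4$. Hence

$$\Sigma_D=(\Sigma_{D_1}\cap\Sigma_{D_2})+(\Sigma_{D_3}\cap\Sigma_{D_4}). \tag{9}$$

The agent $v$ between $D_1$ and $D_2$ has level $l$, and all its links lie in these two cells. Restricting the flows above to them gives $\mathcal E_l\subseteq\Sigma_{D_1}+\Sigma_{D_2}$. The same holds for $D_3,D_4$.

For an $l$-cell $D'$, let $\mu(D')$ be the dimension of the image of $\Sigma_{D'}$ in $\mathbb R^p/\mathcal E_{l+1}$. Let $g$ be the dimension of the image of $\Sigma_{D_1}\cap\Sigma_{D_2}$ in $\mathbb R^p/\mathcal E_l$.

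In $\mathbb R^p/\mathcal E_{l+1}$, the images of $\Sigma_{D_1}$ and $\Sigma_{D_2}$ intersect in dimension at least $g$. Their sum has dimension at least $g+\dim(\mathcal E_l/\mathcal E_{l+1})$. Therefore

$$\mu(D_1)+\mu(D_2)\ge2g+2^{L-l-1}.$$

Adding the corresponding inequality for $D_3,D_4$ and using (9), we obtain

$$\mu(D_1)+\mu(D_2)+\mu(D_3)+\mu(D_4)\ge2\mu(D)+2^{L-l}.$$

Let $\Psi_l$ be $2^{L-l}$ times the sum of $\mu$ over all $l$-cells. Summing the last inequality over the $4^{l-1}$ cells $D$ gives $\Psi_l\ge\Psi_{l-1}+4^{L-1}$. The $L$-cells are the links, so

$$\sum_ec_e\ge\sum_e\dim S_e=\Psi_L\ge L\,4^{L-1}.\qquad∎$$
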